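# Cubic regularization has polynomial smoothed complexity under Matérn perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for the adaptive cubic regularization (ARC) algorithm are polynomial in the inverse tolerances, and they guarantee only approximate necessary optimality conditions. We analyse the same algorithm, with exact derivatives, after a small random perturbation of the objective. Let $f$ be any function on $\mathbb R^n$ with Lipschitz Hessian and at least linear growth, and add $\delta$ times a Gaussian field with Matérn-5/2 covariance. We show that, with probability at least $1-p$, ARC converges to a local minimizer of the perturbed function with positive definite Hessian. Under the usual accuracy condition on the step, the gradient falls below $\epsilon$ within $N+O(\log\log(1/\epsilon))$ iterations, where $N$ is polynomial in $n$, $1/\delta$, $1/p$ and the constants of $f$. The proof shows that no algorithm with polynomially many evaluations in a ball of polynomial radius is likely to find a nearly degenerate critical point. An example shows that, under a random linear perturbation instead, ARC may need exponentially many iterations.

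*Keywords:* evaluation complexity, smoothed analysis, nonconvex optimization, second-order sufficient conditions

## 1. Introduction

This paper concerns the cost of solving the unconstrained nonconvex problem
$$\min_{x\in\mathbb R^n}F(x)\tag{1.1}$$
by a method that evaluates $F$, its gradient and its Hessian. Complexity theory usually asks for a point such that
$$\|\nabla F(x)\|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H .\tag{1.2}$$
For Lipschitz Hessians, cubic regularization finds one in $O(\max[\epsilon_g^{-3/2},\epsilon_H^{-3}])$ iterations (Nesterov and Polyak [15]). Cartis, Gould and Toint [7] proved this bound for a version of the ARC algorithm that needs only one-dimensional global minimization, and showed that it is sharp. In high dimension, its first term is optimal among all methods [5].

The bound is exponential in the number of digits requested, and a point satisfying (1.2) may be far from every minimizer. What one wants, and often observes, is superlinear convergence to a point $x_*$ with
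$$\nabla F(x_*)=0\quad\text{and}\quad\nabla^2F(x_*)\succ0 .\tag{1.3}$$
Polynomial bounds for approaching such a point are known under quantitative "strict saddle" assumptions [4,10]. Without them, solving (1.2) to exponential accuracy is PLS-hard [11].

Are the slow instances of ARC exceptional? Spielman and Teng [18] answered the corresponding question for the simplex method by perturbing the data of an arbitrary instance at random. Their smoothed analysis has since been applied to discrete local search (see, for instance, [2]), and Cortild and Cartis [9] have recently taken it up in continuous optimization. For a general smooth objective, Sard's theorem shows that a random linear term makes all critical points nondegenerate. Its quantitative versions [20], however, lose factors exponential in $n$. We know of no earlier bound for ARC on general nonconvex objectives that is polynomial in both the dimension and the number of digits.

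The datum of (1.1) is a function, and we perturb it by a random function. Let
$$F=f+\delta h,\qquad \mathbb E[h(x)h(x')]=\left(1+\varrho+\tfrac13\varrho^2\right)e^{-\varrho},\quad\varrho=\|x-x'\|,\tag{1.4}$$
where $h$ is a centred Gaussian field. This is the Matérn-5/2 field, a standard model of a random twice differentiable function [17]. Suppose that $f$ has a Lipschitz Hessian and grows at least linearly, with constants bounded by $L$. We prove that, with probability $1-p$, the algorithm of [7] with exact Hessians converges to a point satisfying (1.3). If the optional step accuracy condition of [7] is imposed, the algorithm achieves (1.2) with $\epsilon_H=0$ in
$$O\!\left(\Big(\frac{nL}{\delta p}\Big)^{\theta}+\log\log\frac4{\epsilon_g}\right)\tag{1.5}$$
iterations, where $\theta$ is an absolute constant (Theorem 5.1).

The result has three limitations. The exponent $\theta$ given by the proof is very large. The bound holds with high probability, which is polynomial smoothed complexity in the sense of Beier and Vöcking [3], and we do not bound the expected number of iterations. Finally, the Hessian of $h$ is Hölder but not Lipschitz continuous, and the proof uses this roughness.

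The main difficulty is that $F$ may have exponentially many critical points, and the one that ARC approaches depends on the perturbation. We therefore study the points that an algorithm can *find*. When an algorithm first comes near a point, it knows almost nothing about the fine scales of $h$ there. These scales reduce the number of small Hessian eigenvalues from $d$ to about $\sqrt d$. We repeat this argument inside the subspaces spanned by the corresponding eigenvectors, so that the accumulated loss stays polynomial.

Section 2 recalls the algorithm and proves some deterministic estimates. Section 3 describes what evaluations reveal about $h$, and Section 4 shows that degenerate points are hard to find. The bound (1.5) is derived in Section 5. Section 6 shows that it fails for linear perturbations, and Section 7 concludes.

## 2. The ARC algorithm and its deterministic properties

Write $g_k=\nabla F(x_k)$, $H_k=\nabla^2F(x_k)$, $\lambda_k=\max[0,-\lambda_{\min}(H_k)]$ and $\chi_k=\max[\|g_k\|,\lambda_k]$. The model at iteration $k$ is
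$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle+\tfrac13\sigma_k\|s\|^3 .$$
As in [7], the step satisfies
$$\langle g_k,s_k\rangle+\langle s_k,H_ks_k\rangle+\sigma_k\|s_k\|^3=0,\qquad\langle s_k,H_ks_k\rangle+\sigma_k\|s_k\|^3\ge0,\tag{2.1}$$
and, for all $\alpha\ge0$,
$$m_k(s_k)\le m_k(-\alpha g_k)\quad\text{and, if }\lambda_k>0,\quad m_k(s_k)\le m_k(\alpha u_k).\tag{2.2}$$
Here $u_k$ is a unit vector with $\langle g_k,u_k\rangle\le0$ and $\langle u_k,H_ku_k\rangle\le-\kappa_{\rm snc}\lambda_k$, for a fixed $\kappa_{\rm snc}\in(0,1]$. Optionally, one also requires
$$\|\nabla m_k(s_k)\|\le\kappa_\theta\min[1,\|s_k\|]\,\|g_k\|,\qquad\kappa_\theta\in(0,1).\tag{2.3}$$
A global minimizer of $m_k$ satisfies all these conditions.

> **Algorithm 2.1: ARC.** The parameters satisfy $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Set $x_0=0$. For $k=0,1,\dots$:
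>
> **Step 1.** If $\chi_k=0$, remain at $x_k$. Otherwise compute $s_k$ satisfying (2.1)–(2.2).
>
> **Step 2.** Let $P_k=-m_k(s_k)$ and $\rho_k=(F(x_k)-F(x_k+s_k))/P_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
>
> **Step 3.** Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k>\eta_2$ (a very successful iteration), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

We omit the termination test, so that one run serves all tolerances. Our assumptions involve a constant $L\ge1$.

**A.1:** $f$ is twice differentiable, $\nabla^2f$ is $L$-Lipschitz, and $|f(0)|$, $\|\nabla f(0)\|$ and $\|\nabla^2f(0)\|$ are at most $L$.

**A.2:** $f(x)\ge\|x\|/L-L$ for all $x$.

**A.3:** $F$ is given by (1.4), with $f$ deterministic and $\delta\in(0,1]$.

**A.4:** The choices left open in the algorithm are measurable functions of the evaluations made so far and, possibly, of a random seed independent of $h$.

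Throughout, $C$ denotes absolute constants that may change from one occurrence to the next, and $B(x,r)$ is a closed Euclidean ball. The integer $K$ exceeds a threshold that depends only on the algorithm's parameters and on an integer $\nu$ introduced in Section 3. *The constants $C$ depend on neither.*

A point $x$ is **$\epsilon$-degenerate** for $F$ if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)$ has an eigenvalue in $[-\epsilon,\epsilon]$. A run of the algorithm is **tame** if all its trial points lie in $B(0,K)$, if $\|g_k\|$, $\|H_k\|$ and $F(x_0)-F(x_k)$ never exceed $K$, and if
$$\|\nabla^2F(x)-\nabla^2F(x')\|\le K^2\|x-x'\|^{1/3}\quad\text{on }B(0,2K).\tag{2.4}$$

In a tame run, (2.1) and (2.2) give the standard estimates [6,7]
$$P_k\ge\max\left[\frac{\sigma_k\|s_k\|^3}6,\ \frac{\|g_k\|}3\min\Big[\frac{\|g_k\|}K,\sqrt{\frac{\|g_k\|}{\sigma_k}}\Big],\ \frac{\kappa_{\rm snc}^3\lambda_k^3}{6\sigma_k^2}\right].\tag{2.5}$$
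Eliminating $\sigma_k$ between the first term and each of the others yields
$$P_k\ge\tfrac16\max\Big[\|g_k\|\min\big[\|g_k\|/K,\|s_k\|\big],\ \kappa_{\rm snc}\lambda_k\|s_k\|^2\Big].\tag{2.6}$$
The equality in (2.1) also implies
$$\sigma_k\|s_k\|^2\le\chi_k(1+\|s_k\|).\tag{2.7}$$

Part (i) of our first lemma is a crude form of known bounds for Hölder Hessians; see [8].

**Lemma 2.1.** *Consider a tame run and let $0<\epsilon\le1/K$.*

*(i) Some $k\le\epsilon^{-C}$ has $\chi_k<\epsilon$ and $\sigma_k\le\epsilon^{-C}$.*

*(ii) At most $\epsilon^{-C}$ steps, accepted or not, have length $\epsilon$ or more.*

**Proof.** By (2.4), $F(x_k+s_k)-F(x_k)\le-P_k+K^2\|s_k\|^{7/3}$. Hence
$$P_k\ge\epsilon^4\|s_k\|^2\ \text{ and }\ \|s_k\|\le\epsilon^{21}\quad\Longrightarrow\quad\rho_k>\eta_2 .\tag{2.8}$$
Suppose that $\chi_k\ge\epsilon$. If $\|s_k\|\le\epsilon^{21}$, the iteration is very successful by (2.6) and (2.8). Otherwise $\sigma_k\le\epsilon^{-44}$ by (2.7). In both cases $\sigma_{k+1}\le\max[\sigma_k,\epsilon^{-45}]$.

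Consequently, if $\chi_k\ge\epsilon$ and $\sigma_k\le\epsilon^{-45}$, a step from $x_k$ is accepted within $1/\epsilon$ iterations. By (2.5), it lowers $F$ by at least $\epsilon^C$. The total decrease is at most $K$, and (i) follows.

If $\|s_k\|\ge\epsilon$, then (2.7) gives $\chi_k\ge\epsilon^3$ and $\sigma_k\le\epsilon^{-4}$. The preceding paragraph, with $\epsilon^3$ in place of $\epsilon$, proves (ii). □

**Lemma 2.2.** *Consider a tame run and let $0<\epsilon\le1/K$. Suppose that $x_{k'}$ is the first iterate after $x_k$ outside $B(x_k,\epsilon^{10})$, and that none of $x_k,\dots,x_{k'-1}$ is $\epsilon$-degenerate. Then $F(x_k)-F(x_{k'})\ge\epsilon^C$.*

**Proof.** Put $\varrho=\epsilon^{10}$ and $\gamma=\epsilon\varrho/20$. If one of the accepted steps has length at least $\varrho/5$, the first term of (2.5) suffices, so assume that none has.

The Hessian varies by at most $\epsilon/2$ in the ball. At any of $x_k,\dots,x_{k'-1}$ with gradient norm at most $\gamma$, its singular values exceed $\epsilon$. Two such iterates are therefore within $4\gamma/\epsilon=\varrho/5$ of each other. The accepted steps from points with gradient norm above $\gamma$ thus have total length at least $3\varrho/5$. By (2.6), they lower $F$ by at least $\frac16\eta_1\gamma\min[\gamma/K,3\varrho/5]$. □

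**Lemma 2.3.** *Consider a tame run, let $0<\epsilon\le1/K$, and suppose that $\|g_k\|\le\epsilon^{30}$ and $H_k\succeq\epsilon I$. Then the iterates converge to a local minimizer, and all later Hessians are at least $\frac12\epsilon I$. With $\Gamma=(1+\sigma_k)\epsilon^{-C}$, the gradient norm stays below $\epsilon_g\in(0,1)$ after $\Gamma\log(2/\epsilon_g)$ further iterations. Under (2.3), $\Gamma^2+C\log\log(4/\epsilon_g)$ further iterations suffice.*

**Proof.** On $B(x_k,\epsilon^{10})$ we have $\frac12\epsilon I\preceq\nabla^2F\preceq2KI$. Points of this ball with $F(x)\le F(x_k)$ lie within $4\epsilon^{29}$ of $x_k$ and have gradient norm at most $\epsilon^{27}$. In particular, $F$ has an interior minimizer $x_*$ in the ball.

If $x_i$ is such a point, (2.1) gives $\|s_i\|\le2\|g_i\|/\epsilon\le2\epsilon^{26}$. The iterates therefore remain in the ball, and by (2.6) and (2.8) all iterations are very successful. Hence $\sigma_i\le\sigma_k$, and (2.5) gives $P_i\ge\|g_i\|^2/(3K+3\sigma_k)$. The linear rate now follows from
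$$\epsilon\,(F(x_i)-F(x_*))\le\|g_i\|^2\le16K^2\epsilon^{-1}(F(x_i)-F(x_*)).$$
Under (2.3),
$$\|g_{i+1}\|\le\|s_i\|\|g_i\|+\sigma_k\|s_i\|^2+K^2\|s_i\|^{4/3}\le\Gamma\|g_i\|^{4/3}.$$
The linear rate gives $\Gamma^3\|g_i\|\le\frac12$ within $\Gamma^2$ iterations, and this quantity then converges with order $4/3$. □

## 3. What evaluations reveal about the perturbation

In this section and the next we use only A.3 and the Lipschitz continuity of $\nabla^2f$. Fix an integer $\nu\ge256$, suppose that $K\ge\max[n,L/\delta]$, and set
$$T=K^{\nu^2},\qquad\ell=\lceil(\log T)^2\rceil .$$
We consider an arbitrary, possibly randomized, algorithm that queries points $y_1,\dots,y_T\in B(0,K)$ in turn and receives $F$, $\nabla F$ and $\nabla^2F$ at each. For an affine subspace $V$, $\nabla_V^q$ denotes the $q$th derivative of the restriction to $V$, measured in operator norm.

We first split $h$ into independent layers of almost finite range. The construction borrows the random projections of Matheron's turning bands method [12].

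Fix an even $C^\infty$ characteristic function $\psi$ supported in $[-1,1]$. Let $\zeta_1,\dots,\zeta_\ell$ have characteristic function $\psi$, let $w_0,\dots,w_\ell$ be standard Gaussian vectors, all independent, and put $\omega=w_0+\ell^{-1/2}\sum_{a\ge1}\zeta_aw_a$. Then $\omega$ is distributed as $Zw_0$, where $Z=(1+\ell^{-1}\sum\zeta_a^2)^{1/2}\ge1$ has moments bounded independently of $\ell$ and $n$. Define the positive definite functions
$$\phi_w(x)=\mathbb E[\cos\langle\omega,x\rangle\mid w_1,\dots,w_\ell]=e^{-\|x\|^2/2}\prod_{a=1}^\ell\psi\Big(\frac{\langle w_a,x\rangle}{\sqrt\ell}\Big),\qquad\phi(x)=\mathbb E\phi_w(x)=\mathbb Ee^{-Z^2\|x\|^2/2}.$$

The covariance in (1.4) equals $c_0\int_0^\infty u^4e^{-u^2/2}e^{-\varrho^2/(2u^2)}du$, where $c_0=\frac13\sqrt{2/\pi}$. For $i\ge0$, let $h_i$ be a centred Gaussian field with covariance
$$\frac{c_0}{\mathbb EZ^5}\int_{4^{-i-1}}^{4^{-i}}s^4e^{-s^2/2}\,\phi\Big(\frac{x-x'}s\Big)\,ds .\tag{3.1}$$
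Subtract all these covariances from (1.4). The substitution $s=Zu$ shows that the remainder is $c_0\int_0^\infty u^4\mu(u)e^{-\varrho^2/(2u^2)}du$, where
$$\mu(u)=e^{-u^2/2}-\frac{\mathbb E[Z^5e^{-Z^2u^2/2}1_{Zu\le1}]}{\mathbb EZ^5},\qquad0\le\mu(u)\le\min[e^{-u^2/2},Cu^2].$$
The remainder is therefore the covariance of a Gaussian field $h_{-1}$. Its directional derivatives of order at most three have variance at most $C$, and their increments have variance at most $C\varrho$. We may thus take $h=\sum_{i\ge-1}h_i$ with independent layers. We write
$$G=F/\delta=G_j+W_j,\qquad W_j=\sum_{i\ge j}h_i\qquad(j\ge0).$$

**Lemma 3.1.** *Let $V$ be an affine subspace of dimension at most $d$, where $d\ge1$, and let $\mathcal B$ be a ball of radius at most $T$. With probability at least $1-e^{-\ell}$,*
$$\|\nabla_V^qh_i(x)\|\le C\sqrt{d(\ell+i)}\;2^{(2q-5)i}\quad\text{for all }x\in V\cap\mathcal B,\ i\ge-1,\ 0\le q\le3.\tag{3.2}$$

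**Proof.** Consider the process $2^{(5-2q)i}\nabla^qh_i(x)[u_1,\dots,u_q]$, where the $u_a$ are unit vectors parallel to $V$. By (3.1) and the properties of $h_{-1}$, its variance is at most $C$, and its increments have standard deviation at most
$$C\Big(\min[1,4^i\|x-x'\|]^{1/2}+\sum_a\|u_a-u_a'\|\Big).$$
Dudley's inequality bounds its expected supremum by $C\sqrt{d(\log T+i)}$. By the Borell–TIS inequality, an excess of $C\sqrt{\ell+i}$ has probability at most $e^{-\ell-i}/100$ (see [1] for both inequalities). Now sum over $i$ and $q$. □

We say that **level $i$ is $A$-regular** on a convex subset of $V$ if, on that set,
$$\|\nabla_VW_i\|\le A8^{-i},\qquad\|\nabla_V^2W_i\|\le A2^{-i},\qquad\nabla_V^2G_i\text{ is }A2^i\text{-Lipschitz}.\tag{3.3}$$
In this case $\nabla_V^2G$ varies by at most $3A2^{-i}$ over distances of at most $4^{-i}$.

Let $\Omega_1$ be the event (3.2) for $V=\mathbb R^n$ and $\mathcal B=B(0,2K)$. Summing over the layers shows that, on this event and in this ball:

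- $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$ are at most $C\sqrt{n\ell}\le n\ell$;
- $\nabla^2G_0$ is $2K$-Lipschitz, and every level $i\in[\log_22K,\ell]$ is $n\ell$-regular;
- (2.4) holds for $G$, and hence for $F$, because $\min[2^{-i},2^i\varrho]\le2^{-i/3}\varrho^{1/3}$.

Let $\mathcal F_{t,j}$ be generated by the algorithm's seed, the layers $h_{-1},\dots,h_{j-1}$, and the answers at $y_1,\dots,y_{t-1}$. This $\sigma$-field increases with $t$ and $j$, and it determines $y_t$ and $G_j$.

Conditioning a Gaussian field on adaptively chosen linear observations gives the same law as if they had been chosen in advance. One sees this by conditioning on one observation at a time (see also [19]). Let $\|X\|_2$ be the prior standard deviation of a linear functional $X$ of $(h_i)_{i\ge j}$. Let $\Pi$ be the orthogonal projection, for this norm, onto the span of the derivatives of order $0$, $1$ and $2$ of $W_j$ at $y_1,\dots,y_{t-1}$. Given $\mathcal F_{t,j}$, the mean of $X$ is then the observed value of $\Pi X$, and its fluctuation has the prior law of $X-\Pi X$.

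Gram–Schmidt orthonormalization, in chronological order, turns the observations into at most $3n^2T\le T^2$ variables, each standard normal given its predecessors. If $\Xi_{t,j}$ is their Euclidean norm, then
$$\mathbb E\,\Xi_{t,j}^2\le T^2\quad\text{and}\quad|\mathbb E[X\mid\mathcal F_{t,j}]|\le\Xi_{t,j}\|\Pi X\|_2 .\tag{3.4}$$
Since $\Xi_{t,j}$ increases with $t$, Markov's inequality shows that
$$\Omega_0=\{\Xi_{t,j}\le T^2\text{ for all }t\le T,\ j\le\ell\}$$
has probability at least $1-1/T$. We write $\mathbb P_0(\cdot)=\mathbb P(\cdot\cap\Omega_0)$.

Call $x$ **fresh** at $(t,j)$ if it is at distance at least $\ell4^{-j}$ from each of $y_1,\dots,y_{t-1}$. The factor $\ell$ is only polylogarithmic, which will be essential.

**Lemma 3.2.** *Let $x$ be fresh at $(t,j)$, and let $X=\nabla^qh_i(x)[u_1,\dots,u_q]$, where $i\ge j$, $q\le3$ and the $u_a$ are unit vectors. Then*
$$\|\Pi X\|_2\le T^{-3}\,2^{(2q-5)i}.\tag{3.5}$$
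*Moreover, given $\mathcal F_{t,j}$:*

*(i) the covariance of $\nabla W_j(x)$ is $v_j(I+R)$, where $v_j\ge64^{-j}/C$ and $\|R\|\le1/T$;*

*(ii) in any orthonormal system, the upper triangular entries of $\nabla^2W_j(x)$ have covariance at least $4^{-j}I/C$.*

**Proof.** Replacing $\phi$ by $\phi_w$ in (3.1) defines a semi-inner product $\langle\cdot,\cdot\rangle_w$ on functionals, whose average over $w$ is the covariance under $h_i$. Let $Y$ be a linear combination of derivatives of order at most two at the earlier queries.

Because of the support of $\psi$, we have $\langle X,Y\rangle_w=0$ unless some earlier query $y$ satisfies $|\langle w_a,x-y\rangle|\le\sqrt\ell\,4^{-j}$ for all $a\ge1$. This event $\mathcal E$ has probability at most $T\ell^{-\ell/2}\le Te^{-\ell}$. By the Cauchy–Schwarz and Hölder inequalities,
$$|\mathrm{Cov}(X,Y(W_j))|\le\mathbb P(\mathcal E)^{1/4}\,(\mathbb E\|X\|_w^4)^{1/4}\,(\mathbb E\|Y\|_w^2)^{1/2}.$$
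The second factor is at most $C2^{(2q-5)i}$, by Jensen's inequality and the moment bounds for $\langle\omega,u_a\rangle$. The third equals $\|Y(h_i)\|_2\le\|Y(W_j)\|_2$. This proves (3.5).

Statements (i) and (ii) hold under the prior, with $R=0$. For (i) this follows from isotropy and (3.1). For (ii) we also use $\mathbb E(\sum_{a\le b}c_{ab}\omega_a\omega_b)^2\ge\sum c_{ab}^2$. Conditioning lowers the variance of any functional $X'$ by $\|\Pi X'\|_2^2$. By (3.5), this is at most $CT^{-6}64^{-j}$ for a unit combination in (i), and at most $Cn^2T^{-6}4^{-j}$ for one in (ii). □

We also need to know that a random symmetric matrix rarely has many small eigenvalues. Such overcrowding estimates are known for Wigner matrices [16]. We give a proof that allows an arbitrary mean, using the maximum-volume pivoting of [13].

**Lemma 3.3.** *Let $M$ be a symmetric Gaussian matrix of order at most $d$, whose upper triangular entries have covariance at least $s^2I$. If $\beta=3d^2\tau/s\le\frac12$, the probability that $M$ has more than $d'$ eigenvalues in $[-\tau,\tau]$ is at most $2\beta^{d'^2/2}$.*

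**Proof.** By conditioning on an independent summand, we may assume that the entries are independent with variance $s^2$. Put $D=2d\tau M^{-1}$. Choose an index set $\mathcal I$ maximizing $|\det D_{\mathcal{II}}|$, the empty determinant being $1$.

Every principal minor of $(D_{\mathcal{II}})^{-1}$, and of the Schur complement of $D_{\mathcal{II}}$ in $D$, is a principal minor of $D$ divided by $\det D_{\mathcal{II}}$. All these minors therefore have modulus at most $1$. Those of orders one and two show that both matrices have entries of modulus at most $\sqrt2$.

Hence $D$ is within $\sqrt2\,d$ of a matrix of rank $|\mathcal I|$. On the event considered, $D$ has more than $d'$ singular values of at least $2d$, so $|\mathcal I|>d'$. Moreover, with $\mathcal J$ the complement of $\mathcal I$, the matrix
$$M_{\mathcal{II}}-M_{\mathcal{IJ}}M_{\mathcal{JJ}}^{-1}M_{\mathcal{JI}}=2d\tau(D_{\mathcal{II}})^{-1}$$
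has entries of modulus at most $2\sqrt2\,d\tau$. For a fixed $\mathcal I$ of size $i$, condition on the entries outside $M_{\mathcal{II}}$ to see that this has probability at most $(3d\tau/s)^{i(i+1)/2}$. There are at most $d^i$ such sets, and $\sum_{i>d'}\beta^{i(i+1)/2}\le2\beta^{d'^2/2}$. □

## 4. Degenerate points are hard to find

We first bound the number of small Hessian eigenvalues at queries with small gradient. The induction uses the following notions, in which $t$, $j$ and $b\ge0$ are deterministic integers.

A **chart** of type $(t,j,b)$ is an $\mathcal F_{t,j}$-measurable affine subspace $V$, possibly empty, such that $\nabla_V^2G_j$ is $2^{j+b}$-Lipschitz on $V\cap B(y_t,5\ell4^{-j})$. Its **core** consists of the points of $V\cap B(y_t,4\ell4^{-j})$ at distance at least $2\ell4^{-j}$ from each of $y_1,\dots,y_{t-1}$.

A point $x$ of the core is **$(J,d')$-singular** if

- it lies within $4^{-J}$ of one of $y_1,\dots,y_T$,
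- $\|\nabla_VG(x)\|\le8^{-J}$, and
- $\nabla_V^2G(x)$ has more than $d'$ eigenvalues in $[-2^{-J},2^{-J}]$.

For real $d,d'\ge1$ and an integer $c\ge0$, let $\mathsf S(d,d';c,\pi)$ be the following statement:

> For every chart of dimension at most $d$ and type $(t,j,b)$ with $j+b+c\le\ell$, the $\mathbb P_0$-probability that its core contains a $(j+b+c,d')$-singular point is at most $\pi$.

Thus $c$ is the number of levels spent in reducing the dimension from $d$ to $d'$. The statement remains true if $d$ is decreased or $d'$ increased. It holds with $c=\pi=0$ when $d\le d'$.

**Lemma 4.1.** *Consider a chart of dimension at most $d$ and type $(t,j,b)$. Outside an event of $\mathbb P_0$-probability at most $e^{-\ell}$, every level $i\in[j+b,\ell]$ is $d\ell$-regular on $V\cap B(x,\ell4^{-j})$, for every $x$ in the core.*

**Proof.** Condition on $\mathcal F_{t,j}$, with $\Xi_{t,j}\le T^2$. All the points in question are fresh and lie in $B(y_t,5\ell4^{-j})$. By (3.4) and (3.5), the conditional means of the layers $h_i$, $i\ge j$, satisfy (3.2) at these points. The variances of the fluctuations and of their increments are at most their prior values, so the proof of Lemma 3.1 applies to the fluctuations. Summing over the layers and adding the Lipschitz constant $2^{j+b}\le2^i$ of $\nabla_V^2G_j$ gives (3.3). □

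**Lemma 4.2.** *If $d'^2\ge16d$ and $c\ge20\log_2(d\ell)$, then $\mathsf S(d,d';c,\,e^{-\ell}+2^{-cd'^2/4})$ holds.*

**Proof.** Put $A=d\ell$, $a=b+c$ and $J=j+a$. Choose an $\mathcal F_{t,j}$-measurable $4^{-J}$-net of the core with at most $(9\ell4^a)^d$ points.

Suppose that the conclusion of Lemma 4.1 holds and that there is a singular point. Then, at some net point, $\nabla_V^2G$ has more than $d'$ eigenvalues of modulus at most $4A2^{-J}$. Net points are fresh. Lemmas 3.2(ii) and 3.3, with $\beta\le A^42^{-a}$, therefore bound the probability of this event by
$$2(9\ell4^a)^d(A^42^{-a})^{d'^2/2}\le(A^52^{-3a/4})^{d'^2/2}\le2^{-cd'^2/4}.\qquad□$$

The next lemma transfers the problem to the span of the eigenvectors with small eigenvalues. The key point is that this smaller chart can be chosen *before* the algorithm has learned anything significant about the finer layers on it.

**Lemma 4.3.** *If $\mathsf S(d,d';c_1,\pi_1)$ and $\mathsf S(d',d'';c_2,\pi_2)$ hold, then so does*
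$$\mathsf S\big(d,d'';\ c_1+4c_2+14\lceil\log_2(d\ell)\rceil,\ \pi_1+T\pi_2+e^{-\ell}\big).$$

**Proof.** Let $V$ be a chart of type $(t,j,b)$. Put $A=d\ell$, $a=\lceil\log_2A\rceil$, $c'=a+c_2$ and
$$J_1=j+b+c_1,\quad\tau=2^{-J_1},\quad i=J_1+3c'+8a,\quad J_2=i+c',\quad J=J_2+2a .$$
We must exclude $(J,d'')$-singular points, assuming that $J\le\ell$.

*The smaller charts.* For each $t'\in\{t,\dots,T\}$, call $z\in V\cap B(y_{t'},3\ell4^{-i})$ a candidate if $\|\nabla_VG_i(z)\|\le2A8^{-i}$ and $\nabla_V^2G_i(z)$ has at most $d'$ eigenvalues in $(-\tau/2,\tau/2)$.

Suppose that a candidate exists and that $\nabla_V^2G_i$ is $A2^i$-Lipschitz on $V\cap B(y_{t'},5\ell4^{-i})$. The candidates form a compact set; let $z$ be its lexicographically first point. Let $H=\nabla_V^2G_i(z)$, let $S$ be the spectral subspace of $H$ for $(-\tau/2,\tau/2)$, and put $V_{t'}=z+S$. In all other cases let $V_{t'}$ be empty. Then $V_{t'}$ is a chart of type $(t',i,a)$ and dimension at most $d'$.

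Outside an event of $\mathbb P_0$-probability at most $\pi_1+T\pi_2+e^{-\ell}$, the chart $V$ has no $(J_1,d')$-singular point, no $V_{t'}$ has a $(J_2,d'')$-singular point, and the conclusion of Lemma 4.1 holds for $V$. Suppose that $V$ nevertheless has a $(J,d'')$-singular point $x$.

*The point $x$ is close to a smaller chart.* Since $x$ is not $(J_1,d')$-singular, $M=\nabla_V^2G(x)$ has at most $d'$ eigenvalues in $[-\tau,\tau]$. Let $y_{t'}$ be the first query within $3\ell4^{-i}$ of $x$. It exists because $x$ is singular, and $t'\ge t$ because $x$ is in the core.

Levels $i$ and $J$ are $A$-regular on $V\cap B(y_{t'},5\ell4^{-i})$, since this set is contained in $B(x,\ell4^{-j})$. As $A2^{-i}\le\tau/2$, the point $x$ is a candidate, and $V_{t'}=z+S$ is nonempty. On the same set, both $\nabla_V^2G$ and $\nabla_V^2G_i$ are within $E=9A^22^{-i}$ of $H$. Comparing the gradients of $G_i$ at $x$ and $z$ gives
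$$\|H(x-z)\|\le4A8^{-i}+6\ell4^{-i}E\le58A^38^{-i}.$$
The orthogonal projection $x'$ of $x$ on $V_{t'}$ therefore satisfies
$$\|x-x'\|\le116A^38^{-i}/\tau\le2^{-3c'-4a}4^{-i}\le4^{-J}.\tag{4.1}$$
By the choice of $t'$, the point $x'$ is in the core of $V_{t'}$. It is also within $4^{-J_2}$ of a query.

*The projected point is singular.* Let $P$ be the orthogonal projection on $S$. Since $PH(x'-x)=0$, (4.1) gives
$$\|P\nabla_VG(x')\|\le8^{-J}+E\|x-x'\|\le8^{-J_2}.$$
Let $u$ be a unit vector in the spectral subspace of $M$ for $[-2^{-J},2^{-J}]$, which has dimension greater than $d''$. Then $\|Hu\|\le2E$, so $\|u-Pu\|\le4E/\tau\le\frac12$. Using $PH(u-Pu)=0$, we obtain
$$\|PMPu\|\le\|Mu\|+E\|u-Pu\|\le2^{-J}+4E^2/\tau\le2\cdot2^{-J}.$$
Regularity of level $J$ and (4.1) give $\|\nabla_V^2G(x')-M\|\le3A2^{-J}$. Thus $\nabla^2_{V_{t'}}G(x')$ has norm at most $(4+3A)2^{-J}\le2^{-J_2}$ on a subspace of dimension greater than $d''$. This makes $x'$ a $(J_2,d'')$-singular point of $V_{t'}$, a contradiction. □

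**Theorem 4.4.** *There are an integer $J_*\in[\log_22K,\,C\log K]$ and an event $\Omega\subseteq\Omega_0\cap\Omega_1$ of probability at least $1-3/T$ on which the following holds. At every query with $\|\nabla G\|\le8^{-J_*}$, the Hessian $\nabla^2G$ has at most $\nu$ eigenvalues in $[-2^{-J_*},2^{-J_*}]$.*

**Proof.** *From $n$ to $\ell^8$.* Let $d>\ell^8$ and $d_i=d^{(2/3)^i}$, so that $d_5\ge\ell$ and $d_6\le d^{1/8}$. Lemma 4.2 gives $\mathsf S(d_i,d_{i+1};c,2e^{-\ell})$ for $i\le5$, with $c\le C\log d$. Five applications of Lemma 4.3 give $\mathsf S(d,d^{1/8};c,20Te^{-\ell})$, again with $c\le C\log d$.

Using this as the first hypothesis of Lemma 4.3, we obtain $\mathsf S(d,\ell^8;c(d),\pi(d))$ recursively, with
$$c(d)\le C\log d+4c(d^{1/8}),\qquad\pi(d)\le21Te^{-\ell}+T\pi(d^{1/8}),$$
and $c(d)=\pi(d)=0$ for $d\le\ell^8$. Since $4/8<1$, we have $c(n)\le C\log n$. The recursion has depth at most $\log\log T$, so $\pi(n)\le T^{C\log\log T}e^{-\ell}\le T^{-4}$.

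*From $\ell^8$ to $\nu$.* Let $\nu_i=\nu^{(3/2)^i}$, and let $N$ be the first index with $\nu_N\ge\ell^8$. Then $N\le\log\ell$ and $\nu_N\le\ell^{12}$. Since $\nu\ge256$, Lemma 4.2 gives $\mathsf S(\nu_{i+1},\nu_i;c_i,2T^{-6})$ for $i<N$, with
$$c_i\le C\log\ell+C\nu_i^{-2}\log T .$$
Start from the statement for $i=N-1$, and append the others one at a time as the second hypothesis of Lemma 4.3. This gives $\mathsf S(\ell^8,\nu;c,T^{-4})$ with
$$c\le C(\log\ell)^2+C\nu^{-2}\log T\le C\log K .$$

*Conclusion.* A last application of Lemma 4.3 gives $\mathsf S(n,\nu;c,T^{-2})$ with $c\le C\log K$. Put $b=\lceil\log_22K\rceil$ and $J_*=b+c\le\ell$. For each $t$, take the chart of type $(t,0,b)$ that equals $\mathbb R^n$ when the required Lipschitz bound holds and is empty otherwise. On $\Omega_1$ none of these charts is empty, and each query lies in the core associated with the first query within $3\ell$ of it. A union bound over $t$ completes the proof. □

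It remains to remove the last $\nu$ small eigenvalues. The failure probability of this step is not small enough for a union bound over all $T$ queries, so we count distinct locations instead.

Given $r>0$, call a query an **anchor** if it is at distance more than $r$ from all earlier anchors. Let $\mathcal M$ be the number of anchors. Let $\mathcal N_\epsilon$ be the largest number of queries that are $\epsilon$-degenerate for $F$ and pairwise more than $r/2$ apart.

**Theorem 4.5.** *There is a deterministic $r\in[K^{-C},K^{-1}]$ such that, for all $0<\epsilon\le r^5$,*
$$\mathbb E[1_\Omega\,\mathcal N_\epsilon]\le K^{C\nu}\epsilon^{1/4}\,\mathbb E\mathcal M.\tag{4.2}$$

**Proof.** Put $A=n\ell$, $\tau=2^{-J_*}$, $j=J_*+5\lceil\log_2A\rceil$ and $r=\ell4^{-j}\le2^{-j}$. A point that is $\epsilon$-degenerate for $F$ is $K\epsilon$-degenerate for $G$. It therefore suffices to prove (4.2) for $G$ and $\epsilon\le r^4$.

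*A cover by small balls.* Let $y_t$ be an anchor, let $H=\nabla^2G_j(y_t)$, and let $P$ project onto the spectral subspace $S$ of $H$ for $(-\tau/2,\tau/2)$. Call the anchor active if $d=\dim S\le\nu$ and $\nabla^2G_j$ is $A2^j$-Lipschitz on $B(y_t,5r)$. Let $Y_t$ be the set of points of $B(y_t,4r)$ that are fresh at $(t,j)$ and satisfy $\|\nabla G_j\|\le2A8^{-j}$. All these objects are $\mathcal F_{t,j}$-measurable.

On $\Omega$, every degenerate query $x$ belongs to $Y_t$ for some active anchor. Indeed, let $y_t$ be the first anchor within $3r$ of $x$. Each query before $y_t$ is within $r$ of an anchor before $y_t$, so $x$ is fresh. Regularity of level $j$ gives $x\in Y_t$ and
$$\|\nabla^2G-H\|\le6A^22^{-j}\le\tau/100\quad\text{on }B(y_t,5r).\tag{4.3}$$
Theorem 4.4 then gives $d\le\nu$.

For an active anchor and $x,x'\in Y_t$, we have $\|H(x-x')\|\le36A^38^{-j}$, and hence $\|(I-P)(x-x')\|\le4^{-j}/(2\ell)$. Thus $Y_t$ has an $\mathcal F_{t,j}$-measurable cover by at most $(17\ell^2)^\nu$ balls of radius $4^{-j}/\ell$ centred in $Y_t$.

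Call such a ball bad if it contains an $\epsilon$-degenerate point and $G$ satisfies (2.4) and (4.3) on it. On $\Omega$, $\mathcal N_\epsilon$ is at most the total number of bad balls. It now suffices to show that, given $\mathcal F_{t,j}$, each ball is bad with probability at most $K^{C\nu}\epsilon^{1/4}$.

*A single ball.* Let $z$ be its centre. If $u$ is a unit vector with $\|\nabla^2G(x)u\|\le\epsilon$ and (4.3) holds at $x$, then $\|u-Pu\|\le\frac1{10}$. We may therefore assume that $d\ge1$.

By Lemma 3.2(i), $\xi=P\nabla W_j(z)$ has a conditional density on $S$ bounded by $(C8^j)^d\le K^{C\nu}$. Gaussian regression gives
$$\nabla G(x)=\nabla G^0(x)+\Theta(x)\xi,\qquad\Theta(x)=\mathrm{Cov}(\nabla W_j(x),\xi)\,\mathrm{Cov}(\xi)^{-1},$$
where the covariances are conditional and $G^0$ is conditionally independent of $\xi$. In any unit direction, $\nabla W_j(x)-\nabla W_j(x')$ has standard deviation at most $C2^{-j}\|x-x'\|$. Hence $\Theta$ is $C4^j$-Lipschitz. By Lemma 3.2(i) again, $\Theta$ is within $\frac1{10}$ of the inclusion $S\to\mathbb R^n$ throughout the ball.

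We fix $G^0$ and bound the volume of the set of $\xi$ that make the ball bad, by a covering argument in the manner of [20]. Put $\varrho=\epsilon^{3/4}$, so that $\epsilon\le\tau\varrho$. Divide the projection of the ball on $S$ into at most $(C/\varrho)^d$ cells of diameter at most $\varrho$.

Let $\xi$ and $\xi'$ be bad values whose degenerate points $x$ and $x'$ project into the same cell. Let $\bar H$ be the average Hessian on $[x,x']$ for the value $\xi$. Then
$$\|\bar H(x'-x)+\Theta(x')(\xi'-\xi)\|\le2\epsilon .\tag{4.4}$$
Write $\alpha=\|(I-P)(x'-x)\|$ and $\beta=\|\xi'-\xi\|/\tau$. Projecting (4.4) on $S$ and on $S^\perp$ gives
$$\tfrac9{10}\beta\le\tfrac52\varrho+\tfrac1{100}(\varrho+\alpha),\qquad\tfrac12\alpha\le2\varrho+\tfrac1{100}(\varrho+\alpha)+\tfrac1{10}\beta .$$
Hence $\|x'-x\|$ and $\|\xi'-\xi\|$ are at most $C\varrho$.

Now let $u$ be a unit eigenvector of the Hessian at $x$, for the value $\xi$, with eigenvalue in $[-\epsilon,\epsilon]$. Taking the inner product of (4.4) with $u$ gives
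$$|\langle\Theta(x)^Tu,\xi'-\xi\rangle|\le2\epsilon+C\epsilon\varrho+CK^2\varrho^{4/3}+C4^j\varrho^2\le K^C\epsilon ,$$
while $\|\Theta(x)^Tu\|\ge\frac12$. The bad values associated with one cell thus lie in a slice of a ball, of volume at most $(C\varrho)^{d-1}K^C\epsilon$. Summing over the cells gives a volume of at most $C^dK^C\epsilon^{1/4}$. Multiplying by the density bound completes the proof. □

**Corollary 4.6.** *Suppose that $\nabla^2f$ is $L$-Lipschitz, that A.3 holds and that $N\ge\max[n,L/\delta,C]$. Any algorithm making $N$ queries in $B(0,N)$ queries an $N^{-C}$-degenerate point with probability at most $1/N$.*

**Proof.** Take $K=N$, a constant $\nu$ with $K^{C\nu}\le T$, and $\epsilon=T^{-12}$. Then apply (4.2) with $\mathcal M\le T$. □

## 5. The smoothed complexity of ARC

Corollary 4.6 alone does not suffice, because ARC may need far more than $N$ iterations to reach accuracy $N^{-C}$. We close the gap by showing that ARC creates few anchors, however long it runs.

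**Theorem 5.1.** *There are an absolute constant $\theta$, and a constant $\kappa_{\rm ARC}$ depending only on the parameters of Algorithm 2.1, with the following property. Suppose that A.1–A.4 hold, let $p\in(0,1)$, and put*
$$N=\kappa_{\rm ARC}\Big(\frac{nL}{\delta p}\Big)^{\theta}.$$
*Then, with probability at least $1-p$, the following hold for all $\epsilon_g\in(0,1)$.*

*(i) The iterates converge to a point satisfying (1.3), and $H_k\succeq N^{-1}I$ for all $k\ge N$.*

*(ii) $\|g_k\|\le\epsilon_g$ for all $k\ge N\log(4/\epsilon_g)$.*

*(iii) If (2.3) is imposed, $\|g_k\|\le\epsilon_g$ for all $k\ge N+C\log\log(4/\epsilon_g)$.*

**Proof.** Let $Q=nL/(\delta p)$. The absolute constant $\nu$ will be fixed at the end. Take $K=\lceil K_0Q^6\rceil$, where $K_0$ is large in terms of $\nu$ and the algorithm's parameters. We apply Section 4 to the first $T$ queries of ARC, namely $x_0$ and the trial points. If a trial point would leave $B(0,K)$, or if the algorithm stops moving, all remaining queries are placed at the origin.

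*On $\Omega_1$ the entire run is tame.* By A.2, a point of $B(0,2K)$ with $F(x)\le F(0)$ has norm at most $4Q^2\ell$ and satisfies $F(0)-F(x)\le2L+2n\ell$. By A.1, the gradient and Hessian there have norm at most $CQ^5\ell^2$. By (2.7), a step from it has length at most $\max[1,CQ^5\ell^2/\sigma_{\min}]$. All these bounds are below $K/2$, and the claim follows by induction on $k$.

*Counting anchors.* We show that, on $\Omega$ and for $\epsilon\le r^5$,
$$\mathcal M\le\epsilon^{-C}+\mathcal N_\epsilon .\tag{5.1}$$
By Lemma 2.1(ii), at most $\epsilon^{-C}$ anchors have the form $x_k+s_k$ with $\|s_k\|>r/10$. To each other anchor $x_k+s_k$, associate the ball $B(x_k,\epsilon^{10})$. These balls are pairwise more than $r/2$ apart.

For each ball but the last, follow the iterates from its centre until they first leave it. These stretches do not overlap, and each ends no later than the next centre is reached. At most $\mathcal N_\epsilon$ of them meet an $\epsilon$-degenerate iterate inside their ball. By Lemma 2.2, each of the others lowers $F$ by at least $\epsilon^C$. The total decrease is at most $K$, and (5.1) follows.

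*Two uses of Theorem 4.5.* First choose $\epsilon=K^{-C\nu}$ so small that $\epsilon\le r^5$ and the factor multiplying $\mathbb E\mathcal M$ in (4.2) is at most $\frac12$. Since $\mathcal M\le T$ and $\mathbb P(\Omega)\ge1-3/T$, (5.1) yields
$$\mathbb E\mathcal M\le\epsilon^{-C}+\tfrac12\mathbb E\mathcal M+3,\qquad\text{whence}\qquad\mathbb E\mathcal M\le K^{C\nu}.$$
Using (4.2) again, we find $\epsilon_*=K^{-C\nu}$, with a larger $C$, such that $\mathbb E[1_\Omega\mathcal N_{\epsilon_*}]\le1/K$. Hence, with probability at least $1-2/K\ge1-p$, the run is tame and none of the first $T$ queries is $\epsilon_*$-degenerate.

*Conclusion.* Lemma 2.1(i) provides an iteration $k$ with
$$\chi_k<\epsilon_*^{30},\qquad k\le K^{C_*\nu},\qquad\sigma_k\le K^{C_*\nu},$$
where $C_*$ is absolute. We now fix $\nu>\max[256,C_*]$. Then $k+1\le K^{\nu^2}=T$, so $x_k$ is among the first $T$ queries and is not $\epsilon_*$-degenerate. Since $\lambda_k<\epsilon_*$, it follows that $H_k\succeq\epsilon_*I$. Lemma 2.3 applies with $\Gamma\le K^{C\nu}$, and gives (i)–(iii). □

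Parts (i) and (iii) give (1.5). In particular, the curvature tolerance has disappeared from the bound. The limit is also meaningful for the unperturbed function. By the bounds that hold on $\Omega_1$, it satisfies (1.2) for $f$ with both tolerances of order $\delta\sqrt n\log(2Q)$.

## 6. An example of slow convergence under linear perturbations

In view of Sard's theorem, one might expect a random linear term to suffice in Theorem 5.1. It does not. In the following example, the iterates read the binary digits of one component of the perturbation, store them, and use them to cancel it. Michel and Scott [14] use a related cancellation in discrete local search.

**Theorem 6.1.** *For every large $n$ there is a smooth $f$, satisfying A.1 and A.2 with $L\le n^C$, that has the following property. Let $F=f+\langle\tilde v,\cdot\rangle$ with $\tilde v$ standard Gaussian, and run Algorithm 2.1 with $\sigma_0=\sigma_{\min}=1$ and global minimization of the model. With probability tending to one as $n\to\infty$:*

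*(i) $\|g_k\|\ge4^{-n}$ for all $k\le2^{n/3}$;*

*(ii) $B(x_k,\frac16)$ contains no critical point when $90n^2\le k\le2^{n/3}$.*

**Proof.** Put $q=n-2$, $D=n^3$ and $\beta=\frac1{100}$. We construct $f/D$, for which the equivalent regularization weight is $1/D$ and the perturbation is $v=\tilde v/D$. The variables are $(t,y,z_1,\dots,z_q)$ and, up to a translation, the starting point is $(0,0,1,\dots,1)$.

*The function.* Let $U$ be smooth and even, with $|U''|\le\frac14$ and
$$U'(y)=-\tfrac y4\text{ on }[0,\tfrac14],\qquad-\tfrac18\le U'\le-\tfrac1{16}\text{ on }[\tfrac14,\tfrac34],\qquad U'(y)=\tfrac{y-1}4\text{ for }y\ge\tfrac34 .$$
Let $\vartheta$ be smooth and equal to $\operatorname{sign}y$ for $|y|\ge\frac12$, and put $c_i(z)=\beta\sum_{j\le i}2^{-j}\vartheta(z_j)$. For $i=1,\dots,q$ in turn, list $30q$ copies of each of the following three functions, in this order:
$$\tfrac18y^2+c_{i-1}(z)y+\sum_jU(z_j),\qquad U(y)+c_{i-1}(z)y+\sum_jU(z_j),\qquad U(y)+\tfrac18(z_i-\vartheta(y))^2+\sum_{j\ne i}U(z_j).$$
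Call the list $\Phi_0,\dots,\Phi_{N-1}$, where $N=90q^2$, and add $\Phi_N=c_q(z)y+\sum_jU(z_j)$. Using a smooth cutoff, leave each $\Phi_k$ unchanged for $\|(y,z)\|\le n$ and make it equal to $\|(y,z)\|^2$ for $\|(y,z)\|\ge2n$.

Let $f/D$ equal $-Dt+\Phi_k$ for $|t-kD|\le D/4$ when $k<N$, the case $k=0$ extending to all $t\le0$. For $t\ge ND-D/4$, let it equal $-ND^2+\frac12(t-ND)^2+\Phi_N$. Join consecutive pieces by smooth cutoffs in $t$. Then A.1 and A.2 hold with $L\le n^C$.

*The digits.* Define $e_0=v_y$, $b_i=-\operatorname{sign}e_{i-1}$ and $e_i=e_{i-1}+\beta2^{-i}b_i$. Each $e_i$ is $v_y$ plus one of $2^i$ constants. With probability tending to one, therefore, $\|v\|_\infty\le\beta$ and
$$4^{-q}\le|e_i|\le\beta2^{-i}\qquad(0\le i\le q).$$

*The first $N$ iterations.* We check by induction that $x_k$ lies in piece $k$, that $|y|\le1.05$, and that every argument of $\vartheta$ in use has modulus above $\frac12$. The Hessian is then diagonal, with zero $t$-entry and other entries in $[-\frac14,\frac14]$. Along the trajectory described below, the gradient components other than the first have modulus at most $1$.

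The step solves $(H_k+\lambda I)s_k=-g_k$ with $\lambda=\|s_k\|/D$. Hence $\lambda=1+O(\sqrt n/D)$, and $t$ advances by $D+O(\sqrt n)$. The accumulated error in $t$ is $o(D)$. The actual and predicted decreases are $(1+o(1))D^2$ and $(\frac23+o(1))D^2$, so the iteration is very successful and the weight is unchanged. Each remaining coordinate takes a gradient step with a step size in $[\frac12,2]$. In a quadratic well of curvature $\frac14$, such a step multiplies the signed distance to the minimizer by a factor in $[\frac12,\frac78]$.

At the start of stage $i$, assume that $z_j$ is within $0.05$ of $b_j$ for $j<i$, and of $1$ for $j\ge i$. Coordinates held by $U$ keep this property.

- The first function drives $y$ towards $-4e_{i-1}$, and leaves $2\cdot4^{-q}\le b_iy\le\frac14$.
- Under the second, $b_iy$ grows by a factor of at least $\frac98$ per step until it reaches $\frac14$. It then grows by at least $\frac1{32}$ per step until it enters $[\frac34,1.05]$, where it stays.
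- The third keeps $b_iy$ in that interval and brings $z_i$ within $0.05$ of $b_i$.

In each case $30q$ steps suffice, and the induction is complete.

*The remaining iterations.* In the box $|t-ND|\le D/4$, $|y|\le3$, $|z_j-b_j|\le\frac14$, the objective is a separable convex quadratic. It is linear in $y$ with slope $e_q\ne0$, so the box contains no critical point. Iterations in the box are very successful, and $t$ and the $z_j$ move towards their minimizers without overshooting. The $y$-component of the step satisfies $|s_y|=|e_q|/\lambda\le D|e_q|/|s_y|$, whence $|s_y|\le(D2^{-q})^{1/2}$. Thus $y$ moves by less than $1$ in $2^{n/3}$ iterations, which proves both claims. □

## 7. Summary and perspectives

We have considered objectives with Lipschitz Hessian and at least linear growth, perturbed by a Matérn-5/2 field of inverse polynomial amplitude. With high probability, the standard ARC algorithm with exact derivatives reaches the region of fast convergence around a true local minimizer of the perturbed function in polynomially many iterations. The reason is that nearly degenerate critical points of this function are hard to find for every algorithm. We have also shown that a linear perturbation does not give ARC this guarantee.

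Several questions remain open. Our proof makes no attempt to keep the exponent $\theta$ small, and we do not know whether the expected number of iterations is polynomial. Random quadratic perturbations and smoother Gaussian fields lie between Theorems 5.1 and 6.1, and neither argument covers them. Finally, Section 4 applies to the trust-region method, but Lemma 2.1(ii) uses the lower bound $\sigma_{\min}$. A different control of long rejected steps would be needed to extend the comparison of the two methods in [7] to the smoothed setting.
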